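\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\mom}{\boldsymbol{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tj}{\tilde{\jmath}}

\begin{document}

\title{A Short Convergence Proof for Hierarchical Federated Learning with Momentum Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $\mathcal{O}(1/T)$ convergence bound for HierMo, the worker-edge-cloud momentum algorithm of Yang, Fu, Bao, Yuan, and Zomaya. We compare every worker directly with one centralized trajectory, which reduces the interaction of the three tiers to one scalar inequality. The bound is false with the constants as originally printed, as we show by three counterexamples, two of them convex. We prove it in the same form, for the same smooth non-convex losses and the whole parameter range, with two constants corrected. The printed error term is recovered when the edge-cloud period is one and the edge nodes are no more heterogeneous than their workers. In addition, the companion bound for the best cloud model is extended to the last cloud model.
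\end{abstract}

\section{Introduction}

Federated Learning (FL) trains a model on data that remain with the workers~\cite{fedavg}. In its three-tier form, edge nodes average the models of nearby workers every $\tau$ iterations, and a cloud server averages the edge models every $\tau\pi$ iterations~\cite{hierfavg}. HierMo~\cite{hiermo} adds Nesterov momentum~\cite{nesterov} at both the workers and the edge nodes. Its main guarantee~\cite[Theorem~4]{hiermo} says that, while the optimality gap stays above $\varepsilon$ and the denominator below is positive,
\begin{equation}\label{eq:printed}
F(\bx^T)-F(\bx^*)\le\frac{1}{T\left(\omega\alpha\sigma^2-\frac{\rho j}{\tau\pi\varepsilon^2}\right)}.
\end{equation}
Here $\omega\alpha\sigma^2$ measures the progress of centralized training, and $j$ is meant to bound the distance between HierMo and centralized training after one cloud interval.

Most of the original proof is spent on this distance. It passes through three families of virtual sequences, estimates models and velocities separately at each tier, and needs three auxiliary lemmas and a monotonicity argument. We observe that, once the gradients are regarded as inputs, both momentum and averaging are linear, and they commute. An aggregation therefore just replaces the past gradients by their averages. This gives one formula for the deviation of a worker at any time, and taking norms gives one scalar inequality.

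We do not prove \eqref{eq:printed} with its printed constants, because that statement is false. It needs the following repairs.
\begin{enumerate}
\item The constant $\sigma$ must satisfy the inequality for which it is used. The printed $\sigma$ does so for convex $F$, but not in general.
\item The term $j$ must include the gradient divergence between the edge nodes and the cloud.
\item The contribution of the edge aggregations to $j$ must be enlarged.
\end{enumerate}
For each item we give a counterexample to the printed statement. The repairs change constants and do not restrict the losses or the parameters.

Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:printed} with corrected $\sigma$ and $j$ (Theorem~\ref{thm:main}).
\item We obtain the corresponding $\varepsilon$-free bound~\cite[Theorem~5]{hiermo} for the last cloud model, and hence for the best one (Theorem~\ref{thm:last}).
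\item We show that the printed bound fails even for convex losses with nearly identical gradients, because edge momentum can drive the edge models apart exponentially fast.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem is in Appendices~\ref{app:drift}--\ref{app:main}.

\section{Related Work}\label{sec:related}

\subsection{Momentum in Federated Learning}
Wang et al.~\cite{adaptive} analyzed two-tier FL by restarting a centralized sequence at every aggregation and telescoping the reciprocal of the optimality gap. The reciprocal argument is classical for gradient descent~\cite{bubeck}. FedNAG~\cite{fednag} carried this plan over to Nesterov momentum and introduced the function $h$ used below. We keep the plan, as does~\cite{hiermo}. Writing momentum iterates as weighted sums of gradients is also standard, see for example~\cite{fednova}, and so is the discrete Gronwall argument that solves our scalar inequality. What we add is the use of one such sum across all the aggregations of a cloud interval. A different analysis of two-tier momentum~\cite{yu} bounds the average squared gradient.

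\subsection{Three-Tier Hierarchical Federated Learning}
Liu et al.~\cite{hierfavg} analyzed three-tier FL without momentum. They distinguish the worker-edge divergence $\delta$ from the edge-cloud divergence $\Delta$, and their non-convex bound lets early errors grow during a cloud interval. Our corrected $j$ adopts both features. Sharper results for hierarchical stochastic gradient methods appear in~\cite{hsgd}, with later work on gradient correction~\cite{mtgc} and other topologies~\cite{unified}. These papers study other algorithms and do not give \eqref{eq:printed}. The only earlier argument for \eqref{eq:printed} that we know is the one in~\cite{hiermo}, which we cite throughout in its arXiv version.

\section{HierMo Problem Formulation}\label{sec:alg}

\subsection{Overview}
Worker $i$ of edge node $\ell$ has $D_{i,\ell}$ samples and a loss $F_{i,\ell}:\mathbb{R}^d\to\mathbb{R}$. We write $\E$ for the average over all workers and $\E_\ell$ for the average over the workers of edge node $\ell$, both with weights proportional to $D_{i,\ell}$. Nothing in this paper is random. The edge loss is $F_\ell=\E_\ell F_{i,\ell}$, and the global loss is $F=\E F_{i,\ell}$. As in~\cite{hiermo}, $\bx^*$ is a local minimizer of $F$. Table~\ref{tab:notation} lists the main symbols.

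\begin{table}[t]
\centering
\caption{Key Notations}\label{tab:notation}
\begin{tabular}{ll}
\hline
$\eta$ & learning rate\\
$\gamma,\ \gamma_a$ & worker and edge momentum factors, in $(0,1)$\\
$\tau,\ \pi$ & worker-edge and edge-cloud periods\\
$n=\tau\pi$ & length of a cloud interval\\
$T=Pn$ & total number of iterations\\
$\bx_{i,\ell}^t,\ \by_{i,\ell}^t$ & worker state at the end of iteration $t$\\
$\bx^{pn}$ & model after the $p$th cloud aggregation\\
$\bx_{\{p\}}^t$ & virtual model in cloud interval $p$\\
$\be_\ell^k,\ S_k$ & kick at the $k$th aggregation, and its largest norm\\
\hline
\end{tabular}
\end{table}

\subsection{HierMo Algorithm}
We restate~\cite[Algorithm~1]{hiermo}. Every worker holds a state $(\bx,\by)$, initially $(\bx^0,\bx^0)$.

\subsubsection{Worker update}
In each iteration, the worker computes $\bg=\nabla F_{i,\ell}(\bx)$ and moves to
\begin{equation}\label{eq:nag}
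\by^+=\bx-\eta\bg,\qquad \bx^+=\by^++\gamma(\by^+-\by).
\end{equation}
In terms of $\mom=\bx-\by$, this is
\begin{equation}\label{eq:step}
\bx^+-\bx=\gamma\mom-\eta(1+\gamma)\bg,\quad \mom^+=\gamma(\mom-\eta\bg).
\end{equation}

\subsubsection{Edge update}
When $t=k\tau$, the states are then averaged within each edge node. Let $\bx_{\ell-}^{k\tau}$ be the averaged model, with $\bx_{\ell-}^0=\bx^0$. The edge node adds
\begin{equation}\label{eq:kick}
\gamma_a\big(\bx_{\ell-}^{k\tau}-\bx_{\ell-}^{(k-1)\tau}\big)
\end{equation}
to the averaged $\bx$ and returns the state to its workers.

\subsubsection{Cloud update}
When $t=pn$, the resulting states are further averaged over all workers, which gives the common state $(\bx^{pn},\by^{pn})$. The stored vector $\bx_{\ell-}^{pn}$, which is the edge momentum $\by_{\ell+}^{pn}$ of~\cite{hiermo}, is not overwritten.

Thus every aggregation averages the states and adds a \emph{kick} $\be_\ell^k$ to $\bx$. The kick is \eqref{eq:kick}, except at a cloud aggregation, where it is the $\E$-average of \eqref{eq:kick}. We put $S_k=\max_\ell\|\be_\ell^k\|$.

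\section{Convergence Analysis of HierMo}\label{sec:theory}

\subsection{Preliminaries}
The assumptions are those of~\cite{hiermo}.
\begin{assumption}\label{as:lip}
Every $F_{i,\ell}$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $\nabla F_{i,\ell}$ is $\beta$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:div}
$\|\nabla F_{i,\ell}(\bx)-\nabla F_\ell(\bx)\|\le\delta_{i,\ell}$ for all $\bx,i,\ell$. We put $\delta=\E\delta_{i,\ell}$.
\end{assumption}
Let $\Delta$ be any number with $\E\|\nabla F_\ell(\bx)-\nabla F(\bx)\|\le\Delta$ for all $\bx$. This is not a further assumption, since $2\rho$ qualifies.

For $t\ge0$, put $w_t=1+\gamma+\dots+\gamma^t$. Define $R_{-1}=0$, $R_0=1$, and
\begin{align}
R_t&=(1+\eta\beta)\big((1+\gamma)R_{t-1}-\gamma R_{t-2}\big),\label{eq:R}\\
h(t,\delta)&=\eta\delta\sum_{r=1}^t\left(\frac{R_r}{1+\eta\beta}-w_r\right).\label{eq:h}
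\end{align}
This is the function $h$ of~\cite{hiermo,fednag} in a shorter form. Appendix~\ref{app:h} checks the equality, which the convergence proof does not use.

\subsection{Virtual Update}
We need only the cloud virtual update. For $(p-1)n\le t\le pn$, the state $(\bx_{\{p\}}^t,\by_{\{p\}}^t)$ starts from the cloud state at time $(p-1)n$ and follows \eqref{eq:nag} with $\bg=\nabla F(\bx)$.

As in~\cite{hiermo}, three constants depend on the run. Let $\mu,\omega,\sigma\ge0$ be any numbers such that every virtual state satisfies
\begin{align}
\|\bx-\by\|&\le\mu\eta\|\nabla F(\bx)\|,\label{eq:mu}\\
\omega\|\bx-\bx^*\|^2&\le1,\label{eq:omega}\\
\sigma\big(F(\bx)-F(\bx^*)\big)&\le\|\nabla F(\bx)\|\,\|\bx-\bx^*\|,\label{eq:sigma}
\end{align}
and every worker state $(\bx_{i,\ell}^t,\by_{i,\ell}^t)$, $0\le t\le T$, satisfies \eqref{eq:mu} with $F_{i,\ell}$ in place of $F$. The best $\mu$ and $\omega$ are those of~\cite{hiermo}.\footnote{There $\mu$ is written in terms of a velocity $\boldsymbol{v}$ with $\bx=\by+\gamma\boldsymbol{v}$. Just after an aggregation, it is this identity, rather than $\boldsymbol{v}^t=\by^t-\by^{t-1}$, that makes the velocity recursion of~\cite{hiermo} agree with the algorithm. Our counterexamples hold under both readings.} We discuss $\sigma$ in Section~\ref{sec:compare}. Finally, put
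\begin{align}
\theta&=\eta(1+\gamma-\gamma\mu),&\alpha&=\theta(1-\beta\theta/2),\label{eq:alpha}\\
s&=\gamma_a\tau\eta\rho(1+\gamma+\gamma\mu),&\nu&=\eta\rho(\mu+\gamma+\gamma\mu).\label{eq:s}
\end{align}
Here $s$ is the $s(\tau)$ of~\cite{hiermo}, and expanding \eqref{eq:alpha} gives the $\alpha$ of~\cite{hiermo}.

\subsection{Convergence Analysis}
Theorem~\ref{thm:drift} bounds the distance between the real and virtual models in terms of the kicks.

\begin{theorem}\label{thm:drift}
For every cloud interval $p$,
\begin{multline*}
\|\bx^{pn}-\bx_{\{p\}}^{pn}\|\le h(n,\Delta)\\
+R_{n-\tau}\sum_{k=(p-1)\pi+1}^{p\pi}\big(h(\tau,\delta)+S_k\big).
\end{multline*}
\end{theorem}
\begin{proof}[Proof sketch]
The deviation of a worker is a sum of past gradient errors and kicks with weights $w_t$. Edge averaging removes $\delta$ from a gradient error, and cloud averaging also removes $\Delta$. Appendix~\ref{app:drift} gives the full proof.
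\end{proof}

Theorem~\ref{thm:kick} bounds the kicks.

\begin{theorem}\label{thm:kick}
In every cloud interval, the $\pi$ numbers $S_k$ sum to at most $\pi\tilde s$, where $\tilde s=\min\{\nu,\,3(s+\gamma_a\nu)\}$.
\end{theorem}
\begin{proof}[Proof sketch]
A kick is a change in $\bx-\by$, which \eqref{eq:mu} controls. It is also at most $\gamma_a$ times the distance traveled by an edge average. Appendix~\ref{app:kick} gives the full proof.
\end{proof}

Together they give
\begin{equation}\label{eq:j}
\|\bx^{pn}-\bx_{\{p\}}^{pn}\|\le\tj\triangleq h(n,\Delta)+\pi R_{n-\tau}\big(h(\tau,\delta)+\tilde s\big).
\end{equation}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that (1) $0<\beta\eta(1+\gamma)\le1$, $\gamma,\gamma_a\in(0,1)$, and $\tau,\pi$ are positive integers; and (2) some $\varepsilon>0$ satisfies
\begin{enumerate}
\item[(2.1)] $\omega\alpha\sigma^2-\frac{\rho\tj}{\tau\pi\varepsilon^2}>0$,
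\item[(2.2)] $F(\bx_{\{p\}}^{pn})-F(\bx^*)\ge\varepsilon$ for $p=1,\dots,P$,
\item[(2.3)] $F(\bx^T)-F(\bx^*)\ge\varepsilon$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
F(\bx^T)-F(\bx^*)\le\frac{1}{T\left(\omega\alpha\sigma^2-\frac{\rho\tj}{\tau\pi\varepsilon^2}\right)}.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The reciprocal gap gains at least $\omega\alpha\sigma^2$ per virtual step and loses at most $\rho\tj/\varepsilon^2$ per cloud aggregation. Appendix~\ref{app:main} gives the full proof.
\end{proof}

The parameter $\varepsilon$ can be removed. In~\cite{hiermo,adaptive,fednag} this is done for the best aggregated model. The same expression bounds the last one.

\begin{theorem}\label{thm:last}
If Condition (1) holds and $\kappa\triangleq\omega\alpha\sigma^2>0$, then
\begin{equation*}
F(\bx^T)-F(\bx^*)\le\frac1{2T\kappa}+\sqrt{\frac1{4T^2\kappa^2}+\frac{\rho\tj}{\kappa\tau\pi}}+\rho\tj.
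\end{equation*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:last}.
\end{proof}
The condition $\kappa>0$ is implicit in~\cite[Theorem~5]{hiermo}. As there, the bound describes convergence up to an error floor.

\subsection{Comparison with the Printed Bound}\label{sec:compare}
Theorem~\ref{thm:main} differs from~\cite[Theorem~4]{hiermo} in the constants $\sigma$ and $j$.

The printed $\sigma$ is the least ratio of two gradient norms on one virtual trajectory. Its only use is to derive \eqref{eq:sigma} from the mean value theorem, but the mean value point need not lie on the trajectory. If these points are admitted in the denominator of the ratio, then \eqref{eq:sigma} holds and our theorems apply. If $F$ is convex, every $\sigma\le1$ satisfies \eqref{eq:sigma}, so they apply with the printed $\sigma$ itself.

Since $h$ is linear in $\delta$, the printed error term is
\begin{equation}\label{eq:oldj}
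j=h(n,\delta)+(\pi+1)\big(h(\tau,\delta)+s\big).
\end{equation}
Its derivation takes $\Delta\le\delta$ for granted. It also omits the effect of the previous aggregation on \eqref{eq:kick}, and it adds the errors of the edge intervals as if they did not grow afterwards. These three points account for $\Delta$, $\tilde s$, and $R_{n-\tau}$ in \eqref{eq:j}. For $\pi=1$ the last two cost nothing.

\begin{corollary}\label{cor:printed}
If $\pi=1$ and $\Delta\le\delta$, then Theorem~\ref{thm:main} holds with the printed $j$ in place of $\tj$.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:cor}.
\end{proof}

\begin{observation}
\textup{By \eqref{eq:s}, $\gamma_a\nu\le(1+1/\gamma)s$. Hence $\tj\le3(2+1/\gamma)R_{n-\tau}\,j$ for every $\pi$ when $\Delta\le\delta$. The growth factor reflects the dynamics: on the loss $-\beta x^2/2$, a kick is multiplied by exactly $R_t$ in $t$ steps. We do not claim that $\tj$ is the smallest valid replacement for $j$.}
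\end{observation}

\section{Counterexamples to the Printed Bound}\label{sec:counter}
In this section all constants have their printed definitions. The convergence proof does not depend on these examples.

We describe each example at $\gamma=0$, and the first two also at $\gamma_a=0$. This is enough by continuity. In each case $T$ is finite, $\beta\eta<1$, and no gradient occurring in $\mu$ or $\sigma$ vanishes. Conditions (2.1)--(2.3) hold strictly, and \eqref{eq:printed} fails strictly. The iterates and $\omega,\sigma,h$ are continuous in $(\gamma,\gamma_a)$, while $\mu$ stays bounded and enters $\alpha$ and $s$ only through $\gamma\mu$. The failure therefore persists when the zero factors are made small and positive.

\subsection{The Constant \texorpdfstring{$\sigma$}{sigma}}
Take one worker with $F(x)=\cos x$ and $x^*=\arccos(-1)$. Let $\rho=\beta=1$, $\eta=1/2$, $\tau=\pi=1$, $T=60$, and $x^0=2^{-60}$. Then $j=0$ and $\alpha=3/8$. Since $x^t\le x^{t+1}\le\frac32x^t$, all iterates lie in $(0,1)$, and we have $\sigma\ge2/3$ and $\omega>1/10$. With $\varepsilon=1$, the right side of \eqref{eq:printed} is below $1$, while every gap exceeds $3/2$.

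\subsection{The Edge-Cloud Divergence}
Take two edge nodes of equal weight with one worker each, so that $\delta=0$ and $j=0$. The first loss has derivative $x$ clipped to $[-2,2]$, and the second loss is $-x$. Both are convex, with $\rho=2$, $\beta=1$, and $x^*=1$. Let $\eta=1/2$, $\tau=1$, $\pi=2$, and $x^0=4/3$.

After two steps the workers are at $1/3$ and $7/3$, so every cloud model equals $4/3$ and has gap $1/36$. Every virtual trajectory is $4/3,\,5/4,\,19/16$. Thus $\varepsilon=1/200$ is admissible, and $\omega\alpha\sigma^2>0$ does not depend on $T$. So \eqref{eq:printed} fails for large $T$.

\subsection{The Edge Momentum}
In this example the losses are convex and $\Delta\le\delta$, so the first two repairs do not help. Take two edge nodes of equal weight with one worker each, and
\[
F_\pm(u,v)=H(u)\pm(u+v)/200,
\]
where $H(0)=0$ and $H'(u)$ is $\beta u$ clipped to $[-1,1]$. The coordinate $v$ only keeps the local gradients nonzero, and its average remains $0$. Let $\rho=1.01$, $\delta=\Delta=0.01$, $\eta=\tau=1$, $\pi=1000$, and $\gamma_a=0.6$. Since $h\to0$ as $\beta\to0$, we can fix $\beta\le0.02$ with $h(\pi,\delta)\le1$. Then $\alpha\ge0.99$ and $\rho j/\pi<0.62$. Let $\bx^*=(0,0)$, $\bx^0=(X,0)$, and $T=10X$, where $X$ is a large multiple of $100$.

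\subsubsection{The edge models separate}
Let $d^t$ and $b^t$ be the half-differences, in the coordinate $u$, of the two vectors $\bx_{\ell-}^t$ and of the two worker models, respectively. Then $d^t=b^{t-1}+\xi^t$ with $|\xi^t|\le\rho$. Also $b^t=d^t+\gamma_a(d^t-d^{t-1})$, except that $b^t=0$ when $\pi$ divides $t$. Solving over one cloud interval gives, for $1\le r<\pi$,
\begin{align*}
b^{p\pi+r}&=-(\gamma_a+\dots+\gamma_a^r)\,d^{p\pi}+\mathcal{O}(1),\\
d^{(p+1)\pi}&=-\lambda\,d^{p\pi}+\mathcal{O}(1),
\end{align*}
where $\lambda=\gamma_a+\dots+\gamma_a^{\pi-1}>1.4$. The remainders are bounded by a constant $C$ independent of $p$ and $X$.

The last remainder is a combination of the $\xi^t$ with positive coefficients. While both workers have $u\ge1/\beta$, we have $\xi^t=-1/200$, so this remainder is a fixed nonzero number. During that time $|d^{p\pi}|$ is proportional to $|1-(-\lambda)^p|$. It exceeds $5C$ after a number of intervals independent of $X$, and for large $X$ the workers do remain in $u\ge1/\beta$ that long. From then on, $|d^{p\pi}|$ grows by a factor of at least $1.2$ per interval. Hence, after $\mathcal{O}(\log X)$ iterations, $|b^t|>X^2$ whenever $\pi\nmid t$.

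\subsubsection{The cloud model stalls}
Let $\bar u^t$ and $\bar g^t\in[-1,1]$ be the averages of $u$ and $H'(u)$ over the two workers. The sequence $\bar u^t$ follows \eqref{eq:nag} with momentum factor $\gamma_a$ and gradients $\bar g^t$, so
\[
|\bar u^t-X|\le\frac{1}{1-\gamma_a}\sum_{r<t}|\bar g^r|\le25X.
\]
When $|b^t|>X^2$, the workers therefore lie on opposite linear pieces of $H$, and $\bar g^t=0$. The same inequality now gives
\[
|\bar u^t-X|\le2.5\,T/\pi+\mathcal{O}(\log X)=0.025X+\mathcal{O}(\log X).
\]
Each virtual model is within $\pi$ of a cloud model or of $\bx^0$. For large $X$, all of these models thus have $u\in[0.97X,1.03X]$. It follows that $\sigma=1$, $\omega\alpha>0.93/X^2$, and all their gaps exceed $\varepsilon=0.96X$. Since $\rho j/(\pi\varepsilon^2)<0.68/X^2$, Condition (2.1) holds and the right side of \eqref{eq:printed} is below $4X^2/T=0.4X$. The left side exceeds $0.96X$.

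\section{Conclusion}\label{sec:conclusion}
In this paper, we derived the convergence bound of HierMo from one virtual sequence and one scalar inequality. The argument covers non-convex losses and all aggregation periods, and it also bounds the last cloud model. The printed constants had to be corrected. The third counterexample traces part of the discrepancy to the algorithm itself, in which the cloud never resets the edge momentum.

\appendix

\subsection{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

\subsubsection{Scalar identities}
We identify a sequence $(a_t)_{t\ge0}$ with the formal series $a=\sum_ta_t\zeta^t$, so that products are convolutions. Put $q=\eta\beta$, $W_t=w_1+\dots+w_t$ with $W_0=0$, and $Q=\frac{q}{1+q}(R-1)$.

\begin{lemma}\label{lem:scalar}
The sequence $R_t$ is positive and nondecreasing, and $R_{r+t}\le R_rR_t$. Moreover,
\begin{equation}\label{eq:series}
1+Q=\frac Rw=\frac1{1-q(w-1)},\quad h(t,\delta)=\eta\delta\,(QW)_t.
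\end{equation}
\end{lemma}
\begin{proof}
The polynomial $\lambda^2-(1+q)((1+\gamma)\lambda-\gamma)$ is positive at $0$ and negative at $1$, so its roots $\lambda_1,\lambda_2$ are positive. By \eqref{eq:R}, $R_t=\sum_{r=0}^t\lambda_1^r\lambda_2^{t-r}>0$. Every term of $R_{r+t}$ occurs in $R_rR_t$, which gives the inequality.

We have $1/w=(1-\zeta)(1-\gamma\zeta)$, so \eqref{eq:R} says $1/R=(1+q)/w-q$. Multiplying this by $R$ and by $w$ gives the first two equalities in \eqref{eq:series}. They imply $Q(w-1)=\frac{R-1}{1+q}-(w-1)$, and taking partial sums of coefficients gives the third. Finally, $R=(1+Q)w$ is nondecreasing because $w$ is and $Q\ge0$.
\end{proof}

\subsubsection{The deviation of a worker}
Shift the indices so that the cloud interval is $0\le t\le n$ and its aggregations are $k=1,\dots,\pi$. Write $\bz^t$ for the virtual model, and put
\[
\bg_{i,\ell}^t=\nabla F_{i,\ell}(\bx_{i,\ell}^t)-\nabla F(\bz^t),\quad a_t=\E\|\bx_{i,\ell}^t-\bz^t\|.
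\]
Adding and subtracting $\nabla F_{i,\ell}(\bz^t)$ gives
\begin{equation}\label{eq:three}
\begin{aligned}
\E\|\bg_{i,\ell}^t\|&\le\beta a_t+\Delta+\delta,\\
\E\|\E_\ell\bg_{i,\ell}^t\|&\le\beta a_t+\Delta,\\
\|\E\bg_{i,\ell}^t\|&\le\beta a_t.
\end{aligned}
\end{equation}

The difference between a worker state and the virtual state starts at zero. By \eqref{eq:nag}, an iteration applies to it the linear map $(\bx,\by)\mapsto((1+\gamma)\bx-\gamma\by,\bx)$ and adds $-\eta(w_1,w_0)\bg_{i,\ell}^t$. A kick adds $(w_0,w_{-1})\be_\ell^k$, where $w_{-1}=0$. The linear map sends $(w_r,w_{r-1})$ to $(w_{r+1},w_r)$ and commutes with averaging. Therefore
\begin{equation}\label{eq:unroll}
\bx_{i,\ell}^t-\bz^t=-\eta\sum_{u<t}w_{t-u}[\bg_{i,\ell}^u]+\sum_{k\tau\le t}w_{t-k\tau}[\be_\ell^k],
\end{equation}
where $[\,\cdot\,]$ applies all the averaging performed since the input entered. For $t=n$ it is $\E$. For $t<n$ it is $\E_\ell$, except on the latest $t\bmod\tau$ gradient errors, which have not been averaged yet.

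Take norms in \eqref{eq:unroll}, average over the workers, and use \eqref{eq:three}. For $0\le t\le n$ we get
\begin{equation}\label{eq:volterra}
a_t-q\sum_{u<t}w_{t-u}a_u\le f_t+\sum_{k\tau\le t}w_{t-k\tau}S_k,
\end{equation}
where $f_t=\eta\Delta W_t+\eta\delta W_{t\bmod\tau}$ for $t<n$, and $f_n=0$.

\subsubsection{Solving the inequality}
The left side of \eqref{eq:volterra} is the $t$th coefficient of $(1-q(w-1))a$. Convolving with the nonnegative sequence $1+Q$ and using \eqref{eq:series} gives
\[
a_n\le\sum_{u<n}Q_{n-u}f_u+\sum_{k=1}^\pi R_{n-k\tau}S_k.
\]
The terms with $\Delta$ sum to $h(n,\Delta)$. For the terms with $\delta$, write $u=(k-1)\tau+r$ with $0\le r<\tau$. Lemma~\ref{lem:scalar} gives $Q_{n-u}\le R_{n-k\tau}Q_{\tau-r}$, so the $k$th block contributes at most $R_{n-k\tau}h(\tau,\delta)$. Since $R_{n-k\tau}\le R_{n-\tau}$ and $a_n=\|\bx^n-\bz^n\|$, the theorem follows.\hfill$\square$

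\subsection{Proof of Theorem~\ref{thm:kick}}\label{app:kick}
All gradients have norm at most $\rho$, so $\|\mom\|\le\mu\eta\rho$ at the end of every iteration by \eqref{eq:mu}. A kick is added to $\mom$, and just before it $\|\mom\|\le\gamma(\mu+1)\eta\rho$ by \eqref{eq:step}. Hence $S_k\le\nu$. If $M$ is the largest sum of the $S_k$ over a cloud interval, then $M\le\pi\nu$.

By \eqref{eq:step}, $\tau$ worker updates move a model by at most $s/\gamma_a$. Averaging preserves balls. So throughout a cloud interval, all models and their averages stay in the ball of radius $r=\pi s/\gamma_a+M$ around its starting model. Also, by \eqref{eq:kick},
\[
S_k\le s+\gamma_a\max_{i,\ell}\big\|\bx_{i,\ell}^{(k-1)\tau}-\bx_{\ell-}^{(k-1)\tau}\big\|.
\]
For the first $k$ of a cloud interval, the maximum is at most $2r$, since both points lie in the ball of the previous interval (or coincide, if $k=1$). For every other $k$ it equals $S_{k-1}$. Summing over the interval gives
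\[
M\le\pi s+\gamma_a(2r+M)=3\pi s+3\gamma_aM\le3\pi(s+\gamma_a\nu).
\]
Together with $M\le\pi\nu$, this is the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $c(\bx)=F(\bx)-F(\bx^*)$ and $\kappa=\omega\alpha\sigma^2$. Condition (2.1) gives $\alpha>0$. Consider a virtual step from $\bz$ to $\bz^+=\bz+\bd$, and let $\bg=\nabla F(\bz)$. By \eqref{eq:step}, \eqref{eq:mu}, and Condition (1), we have $\|\bg+\beta\bd\|\le(1-\beta\theta)\|\bg\|$. Smoothness then gives
\begin{align*}
c(\bz^+)-c(\bz)&\le\langle\bg,\bd\rangle+\tfrac\beta2\|\bd\|^2\\
&=\frac{\|\bg+\beta\bd\|^2-\|\bg\|^2}{2\beta}\le-\alpha\|\bg\|^2.
\end{align*}
If $c(\bz^+)\ge\varepsilon$, it follows that $c(\bz)\ge c(\bz^+)\ge\varepsilon$, and \eqref{eq:omega}--\eqref{eq:sigma} give
\begin{equation}\label{eq:descent}
c(\bz)-c(\bz^+)\ge\kappa\,c(\bz)^2\ge\kappa\,c(\bz)\,c(\bz^+).
\end{equation}
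By (2.2), all virtual gaps are therefore at least $\varepsilon$, and $1/c$ increases by at least $\kappa$ in each of the $T$ virtual steps.

At the end of interval $p$ we pass from $\bx_{\{p\}}^{pn}$ to $\bx^{pn}$, which is either the next virtual starting point or $\bx^T$. Both gaps are at least $\varepsilon$, using (2.3) when $p=P$. They differ by at most $\rho\tj$ by \eqref{eq:j}, so $1/c$ decreases by at most $\rho\tj/\varepsilon^2$. Since $1/c(\bx^0)>0$,
\[
\frac1{c(\bx^T)}\ge T\kappa-\frac{P\rho\tj}{\varepsilon^2}=T\left(\kappa-\frac{\rho\tj}{\tau\pi\varepsilon^2}\right).
\]
The right side is positive by (2.1), and \eqref{eq:main} follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:last}}\label{app:last}
Put $\varepsilon=c(\bx^T)-\rho\tj$. If the claim fails, then $\varepsilon$ exceeds the positive root of $\kappa x^2-x/T-\rho\tj/n$, so
\[
\kappa-\frac{\rho\tj}{n\varepsilon^2}>\frac1{T\varepsilon}>0.
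\]
Thus (2.1) and (2.3) hold. We prove (2.2) by descending induction on $p$. It holds for $p=P$ by \eqref{eq:j}. If it holds for some $p>1$, then $n$ applications of \eqref{eq:descent} give $c(\bx^{(p-1)n})\ge\varepsilon+n\kappa\varepsilon^2\ge\varepsilon+\rho\tj$. By \eqref{eq:j}, it then holds for $p-1$. Theorem~\ref{thm:main} now gives $c(\bx^T)<\varepsilon$, a contradiction.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:printed}}\label{app:cor}
Condition (2.2) and \eqref{eq:omega}--\eqref{eq:sigma} give $\omega\sigma^2\varepsilon^2\le\rho^2$. Since $j\ge2s$, Condition (2.1) with $j$ yields
\[
2\gamma_a\eta(1+\gamma)\rho^2\le\rho j/\tau<\alpha\rho^2\le\eta(1+\gamma)\rho^2.
\]
Hence $\gamma_a<1/2$. When $\pi=1$, every kick is the $\E$-average of \eqref{eq:kick}, so $S_k\le s+\gamma_aS_{k-1}$ with $S_0=0$. Thus $S_k\le2s$, and Theorem~\ref{thm:drift} gives $\|\bx^{pn}-\bx_{\{p\}}^{pn}\|\le2h(\tau,\delta)+2s\le j$. This distance bound is the only property of $\tj$ used in Appendix~\ref{app:main}.\hfill$\square$

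\subsection{Closed Form of \texorpdfstring{$h$}{h}}\label{app:h}
In~\cite{hiermo} the roots $\lambda_1>\lambda_2$ are written $\gamma A$ and $\gamma B$. The sum $\sum_{r=1}^tR_r/(1+q)$ is the $t$th coefficient of $\frac{R-1}{(1+q)(1-\zeta)}$. The rational function $R$ equals $-1/q$ at $\zeta=1$. Also $\gamma A^2=(1+q)(\gamma A+A-1)$, and likewise for $B$. Partial fractions therefore give the coefficient as $I(\gamma A)^t+J(\gamma B)^t-1/q$, where
\[
I=\frac{\gamma A+A-1}{(A-B)(\gamma A-1)},\quad J=\frac{\gamma B+B-1}{(A-B)(1-\gamma B)}.
\]
Subtracting $W_t=\frac{\gamma^2(\gamma^t-1)-(\gamma-1)t}{(\gamma-1)^2}$ and multiplying by $\eta\delta$ turns \eqref{eq:h} into the formula of~\cite[Theorem~1]{hiermo}.

\end{document}
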